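# Lebesgue Sums of Convex Ridge Functions on $\mathbb R^T$: An Excluded-Minor Theorem for Duality and Subdifferential Calculus

Claude

*Autonomous unpublished manuscript*

We study sums $f=\sum_{i\in I}\varphi_i(\langle a_i,\cdot\rangle)$ on a product space $\mathbb R^T$, where $I$ and $T$ have arbitrary cardinality, the vectors $a_i$ are finitely supported, and the $\varphi_i$ are proper lower semicontinuous convex functions of one variable. We determine the matrices $(a_i)$ for which duality with finitely many multipliers needs no qualification condition. There is a single obstruction, an infinite line minor of the matroid of the $a_i$. Its absence is equivalent to Farkas' lemma for every choice of rows and signs, to zero duality gap for all consistent linear programs with these rows, and to zero duality gap for all feasible nonnegative sums with one additional arbitrary ridge term. It is also equivalent to a formula for the $\varepsilon$-subdifferential of all Lebesgue sums of the above form, of any sign, in which limits along segments replace topological closures.

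*Keywords:* Lebesgue infinite sum, subdifferential calculus, monotropic programming, duality gap, matroid minor.

*2020 Mathematics Subject Classification:* 90C46, 90C25, 49J52, 05B35.

## 1. Introduction

Let $I$ and $T$ be non-empty sets, and let $a_i$, $i\in I$, be nonzero continuous linear forms on $X:=\mathbb R^T$. They are the rows of a matrix with finitely many nonzero entries in each row. Every choice of proper lower semicontinuous (lsc) convex functions $\varphi_i$ on $\mathbb R$ gives a problem

$$\inf_{x\in X} f(x):=\sum_{i\in I}f_i(x),\qquad f_i:=\varphi_i(\langle a_i,\cdot\rangle), \tag{1}$$

where the sum is the Lebesgue sum of Hantoute, Jourani and Vicente-Pérez [7]. This model covers row-finite linear programs, convex problems on infinite networks, and separable problems with an infinite horizon.

For finite $I$, problem (1) is a monotropic program. Rockafellar [17] proved that it has no duality gap as soon as it is feasible. For infinite $I$ this fails already in the plane (see [5, 10]). In Karney's example, as presented in [9, Example 1.1],

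$$\inf\{x_2:\ x_2\ge -1,\ x_1\le 0,\ x_2\ge x_1/k\ \ (k\ge3)\}=0, \tag{2}$$

while the dual with finitely many nonzero multipliers has value $-1$.

Earlier work deals with this difficulty in two ways. The first is to impose conditions on the individual problem. Closedness-type conditions appear in [2, 3] for finite sums of multivariate functions, and in [6, 12, 13] for infinite sums. Slater's condition and enlarged duals are used in [9]. Convergence of the truncated optimal values is part of the qualification condition of [8], and a criterion for a given semi-infinite linear program is obtained in [1]. The second way is to assume nothing and pass to closures. Thus [7, Theorem 5.1], valid for general proper lsc convex $f_i$ on any locally convex space, recovers $\partial_\varepsilon f(x)$ from the finite sums

$$\sum_{i\in K}\partial_{\varepsilon_i}f_i(x)+\sum_{i\in J}\partial_{\varepsilon_i}f_i^+(x) \tag{3}$$

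by a closure, a lower limit over $K$, and a second closure. The gap in (2) is hidden in these closures.

Here we ask for which infinite matrices Rockafellar's theorem survives. The answer is that (2) is the only obstruction. Say that $(a_i)$ has a *pencil* if, after some of the equations $\langle a_i,x\rangle=0$ are imposed, infinitely many of the remaining forms lie in one two-dimensional space and are pairwise non-proportional. In matroid language, a pencil is an infinite line minor $U_{2,\omega}$. Our main result, Theorem 6.1, states that the absence of pencils is equivalent to each of the following properties.

- For all $\varphi_i$, with no lower bound on the summands, $\partial_\varepsilon f(x)$ is obtained from the sums (3) with limits along segments in place of closures.
- Every feasible problem (1) with nonnegative summands, and with one further nonnegative ridge term in an arbitrary direction, has no duality gap.
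- Every consistent linear program with rows among the $\pm a_i$ has no duality gap.
- Every subfamily of the $\pm a_i$ generates a closed convex cone.

No countability is assumed, and the matrix may have arbitrarily long finite line minors (Example 6.4). We do not claim that optimal values are attained.

The proof rests on a structure theorem for families without pencils (Theorem 3.6). We borrow several tools from finite matroid theory: the decomposition along 2-separations [4], Tutte's linking theorem [20], and a circuit argument that goes back to Tutte [19] and Lehman [11]. Proposition 3.4 is in the spirit of Seymour's theorem [18] on four-point line minors through two prescribed elements. Conformal decompositions are taken from [16], and the treatment of negative parts from [7].

Section 2 fixes the notation and Section 3 contains the structure theory. Section 4 solves countable linear systems, and Section 5 reduces arbitrary systems to countable ones. The main theorem is proved in Section 6.

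## 2. Notation and preliminary results

The dual $X^*$ of $X=\mathbb R^T$ consists of the finitely supported vectors and carries the weak* topology. Every linear form on a subspace of $X^*$ is given by a point of $X$. We write $\Gamma_0(\mathbb R)$ for the proper lsc convex functions on $\mathbb R$, $g^*$ for the conjugate of $g$, and

$$\partial_\varepsilon g(x):=\{x^*:\langle x^*,y-x\rangle\le g(y)-g(x)+\varepsilon\ \text{ for all }y\}$$

when $g(x)$ is finite. The finite subsets of $I$ form the directed set $\mathcal F(I)$, and $\liminf_K C_K:=\bigcup_{K_0}\bigcap_{K\supset K_0}C_K$. The Lebesgue sum of the $f_i$ is $\sum_i f_i^+-\sum_i f_i^-$, with $\infty-\infty=+\infty$. For finite $J$ we put $f_J:=\sum_{i\in J}f_i$.

Families of vectors are indexed and may have repetitions; subfamilies are written as subsets. The span of $D$ is $[D]$, and $V^\#$ is the algebraic dual of $V$. A *point* is a one-dimensional subspace and a *plane* is a two-dimensional subspace. A family is *simple* if its members are nonzero and pairwise non-proportional.

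A *circuit modulo* a subspace $L$ is a minimal subfamily that is linearly dependent modulo $L$. Being equal or lying in a common circuit is an equivalence relation, whose classes are the *components modulo* $L$. They form the finest partition of the family into parts whose spans are independent modulo $L$ [14, Chapter 4]. A family with one component is *connected*.

We repeatedly use that the right-hand sides for which a finite system of linear equations and weak inequalities is solvable form a closed set. We also need two classical theorems. The first is monotropic duality [17, Section 11D].

**Lemma 2.1.** *If $J$ is finite, $\varphi_i\in\Gamma_0(\mathbb R)$ and $f_J\not\equiv+\infty$, then for every $z\in X^*$*

$$f_J^*(z)=\inf\Big\{\sum_{i\in J}\varphi_i^*(y_i):\sum_{i\in J}y_ia_i=z\Big\}.$$

The second is a case of Tutte's linking theorem ([20], [14, Section 8.5]).

**Lemma 2.2.** *Let $E$ be a finite family, $P$ a plane and $W$ a finite-dimensional subspace. If*

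$$\dim\big(([Y]+W)\cap([E\setminus Y]+P)\big)\ge2\quad\text{for all }Y\subset E,$$

*then some $B\subset E$ satisfies $P\cap[B]=0$ and $P\subset W+[B]$.*

For a family $A$ spanning $V$, identify $x\in V^\#$ with $(x(a))_{a\in A}$. Let $Q(A)$ be the set of nonnegative elements of the closure of $V^\#$ in $[-\infty,\infty]^A$. It is compact, and stable under sums and positive multiples.

**Lemma 2.3.** *Let $\xi\in Q(A)$ and $A_0:=\{a:\xi(a)<\infty\}$. Then $A\cap[A_0]=A_0$, and $\xi$ agrees on $A_0$ with a linear form. For every finite $J\subset A$, some $d\in V^\#$ vanishes on $J\cap A_0$ and is positive on $J\setminus A_0$.*

*Proof.* A net $x_\nu\to\xi$ has finite limits on $[A_0]$, which gives the first two claims. Let $\pi$ project $V$ onto $[J\cap A_0]$, and take $d=x_\nu-x_\nu\circ\pi$ with $\nu$ large. ∎

## 3. Families without pencils

In this section $A$ is a family of any cardinality, $V=[A]$, and $P\subset V$ is a plane.

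**Definition 3.1.** A *pencil* of $A$ consists of a subfamily $H$ and infinitely many members of $A$ whose images span distinct points of one plane of $V/[H]$. If there is none, $A$ is *pencil-free*.

This property is preserved by rescaling members, by taking subfamilies, and by passing to $V/[H]$ with $H\subset A$.

**Lemma 3.2.** *Let $A$ be pencil-free. For $H\subset A$, each finite-dimensional subspace of $V/[H]$ contains only finitely many points spanned by members of $A$. Moreover, $A$ remains pencil-free when finitely many arbitrary vectors are added.*

*Proof.* Choose a counterexample $(H,F)$ to the first claim with $\dim F$ least, and a member $a$ with nonzero image in $F$. By minimality only finitely many points occur in $F/\mathbb Ra$. So the members in $F$ lie in finitely many planes, and one of these gives a pencil.

A pencil of $A\cup\{v\}$ would give infinitely many points in a subspace of dimension at most three modulo $[H\setminus\{v\}]$. This proves the second claim. ∎

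For $Y\subset A$ put

$$\operatorname{bd}Y:=[Y]\cap[A\setminus Y],\qquad \lambda_A(Y):=\dim\big([Y]\cap([A\setminus Y]+P)\big).$$

The function $\lambda_A$ is the increasing limit of the submodular functions $Y\mapsto\lambda_E(Y\cap E)$, with $E\subset A$ finite. Hence it is submodular, and a bound $\lambda_A\le k$ is preserved by directed unions.

We call $Z\subset A$ a *piece* if $\operatorname{bd}Z$ is finite-dimensional. By submodularity the pieces form an algebra of sets, which contains the finite sets. A subfamily $Z$ is *tame in* a finite-dimensional subspace $F$ if $F\cap[D]$, for $D\subset Z$, takes finitely many values. It is *tame* if it is tame in every such $F$. Finally, $A$ is *reduced over* $P$ if

$$\lambda_A(Y)\le1\ \Longrightarrow\ [A\setminus Y]+P=V .$$

There is a largest subfamily $Y_0$ with $\lambda_A(Y_0)=0$, the *null block*. By submodularity, the maximal non-empty subfamilies of $A\setminus Y_0$ with $\lambda_A\le1$ partition $A\setminus Y_0$. Together with $Y_0$, they are the *blocks* of $A$. For each block $Y$, let $t_Y$ span $[Y]\cap([A\setminus Y]+P)$; it is zero only for $Y_0$. The *torso* $\bar A$ is the family of the nonzero $t_Y$, and $\bar V:=[\bar A]$.

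**Lemma 3.3.**

(a) *We have $P\subset\bar V=\bigcap_Y([A\setminus Y]+P)$, where $Y$ runs over the blocks. If a finite sum $\sum_Yv_Y$ with $v_Y\in[Y]$ lies in $\bar V$, then $v_Y\in\mathbb Rt_Y$ for all $Y$.*

(b) *The torso is simple and reduced over $P$. It is pencil-free if $A$ is.*

*Proof.* (a) The intersection contains $P$ and every $t_Y$. If it contains $\sum v_Y$, then $v_Y\in[Y]\cap([A\setminus Y]+P)=\mathbb Rt_Y$. Both claims follow.

(b) Let $G\subset\bar A$ be non-empty and let $Y$ be the union of the corresponding blocks. By (a), $\lambda_A(Y)\le\lambda_{\bar A}(G)$. So $\lambda_{\bar A}(G)\le1$ forces $|G|=1$ and $\lambda_{\bar A}(G)=1$. Thus $\bar A$ is simple and reduced.

In each non-null block choose a minimal $C_Y$ with $t_Y\in[C_Y]$, and a member $c_Y\in C_Y$. For $H:=\bigcup_Y(C_Y\setminus\{c_Y\})$, part (a) gives $[H]\cap\bar V=0$. Modulo $[H]$, each $c_Y$ is a nonzero multiple of $t_Y$. So a pencil of $\bar A$ gives one of $A$. ∎

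In a reduced family, tameness can be tested in a single plane.

**Proposition 3.4.** *Let $A$ be reduced over $P$ and $Z\subset A$. If $Z\cup E$ is tame in $P$ for every finite $E\subset A$, then $Z$ is tame.*

*Proof.* Fix a finite-dimensional $F\subset V$. Each $Y\subset A$ satisfies $\lambda_A(Y)\ge2$ or $F\subset[A\setminus Y]+P$. Both conditions are open in $\{0,1\}^A$. By compactness there is a finite $E\subset A$ with $P\subset[E]$ and

$$Y\subset E,\ \ \lambda_E(Y)\le1\ \Longrightarrow\ F\subset[E\setminus Y]+P. \tag{4}$$

Deleting the null block of $E$ preserves these properties, so we assume that it is empty. Put $U:=[E]\supset F$. Adding nonzero vectors of $U$ to $E$ preserves (4) and keeps the null block empty.

Suppose that the spaces $F\cap[D_n]$ are distinct, for finite $D_n\subset Z$. Choose $H_n\subset D_n$ with $[D_n]=[H_n]\oplus(U\cap[D_n])$. Among the projections of the members of $D_n$ to the second summand, choose a basis $w_n^1,\dots,w_n^k$ of that summand. Passing to a subsequence, we may assume that $k$ is constant and that, for each $j$, all subsequences of $(w_n^j)_n$ span the same space $W_j$.

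The intersection of $P$ with the span of a subfamily of $E\cup\{w_n^1,\dots,w_n^k\}$ does not change when $H_n$ is added to that subfamily. By hypothesis, all these intersections therefore belong to one finite set, independent of $n$.

Let $E'$ consist of $E$ and a generator of each one-dimensional $W_j$. Consider $j$ with $\dim W_j\ge2$. Suppose that $B\subset E'$ satisfies $U=P\oplus[B]$, and let $\pi_B$ be the associated projection onto $P$. Then $\mathbb R\pi_Bw_n^j=P\cap[B\cup\{w_n^j\}]$ is constant along a subsequence, so $\dim\pi_BW_j\le1$. A subfamily as in the conclusion of Lemma 2.2 could be enlarged to such a $B$ with $\pi_BW_j=P$. Hence there is $Y\subset E'$ with

$$\dim\big(([Y]+W_j)\cap([E'\setminus Y]+P)\big)\le1 .$$

Here $Y\neq\emptyset$, because $\dim W_j\ge2$. So $\lambda_{E'}(Y)=1$, and the displayed intersection lies in $[Y]$. Since $W_j\subset[Y]+[E'\setminus Y]$, it follows that $W_j\subset[Y]$.

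Thus every $W_j$ lies in the span of one block of $E'$. By (4) and Lemma 3.3(a), $F$ lies in the span of the torso of $E'$. The same lemma shows that $F\cap[D_n]=F\cap[w_n^1,\dots,w_n^k]$ is the intersection of $F$ with the span of a subfamily of that torso. There are finitely many such spaces, a contradiction. ∎

We shall build pencils one point at a time. A *position* is a pair $(N,S)$, where $N\subset V$ is a subspace with $N\cap P=0$ and $S$ is a finite set of points of $P$. A *move* leads to a position $(N+[H],S\cup\{p\})$, where $H\subset A$ is finite, $p\notin S$, and

$$p\subset N+[H]+\mathbb Ra\quad\text{for some }a\in A.$$

Put $r_A(N,S):=\infty$ if an infinite sequence of moves starts at $(N,S)$. Otherwise let $r_A(N,S)$ be the least ordinal greater than the ranks $r_A$ of all positions reached in one move. An infinite sequence of moves from $(0,\emptyset)$ produces a pencil. So $r_A(0,\emptyset)<\infty$ when $A$ is pencil-free.

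Call $Z\subset A$ *$N$-active* if, for some finite $E\subset A$, the spaces $P\cap(N+[D])$, $D\subset Z\cup E$, take infinitely many values. A family containing an $N$-active family is $N$-active.

**Lemma 3.5.** *Let $N$ be finite-dimensional with $N\cap P=0$. Let $C\subset A$ be minimal such that $P\cap(N+[C])$ is a given point $p$. Put $L:=N+[C]$ and $N_c:=N+[C\setminus\{c\}]$ for $c\in C$. Then there is a piece $Y_C$ such that*

(a) *$P\not\subset L+[A\setminus Y_C]$;*

(b) *every $N$-active piece $Z\subset Y_C$ is $N_c$-active for some $c\in C$.*

Note that if $p\notin S$, then $(N_c,S\cup\{p\})$ is reached from $(N,S)$ by a move.

*Proof.* Work modulo $N$. The family $C$ is finite and independent, and after rescaling $e:=\sum_{c\in C}c$ spans $p$. Fix $q\in P\setminus p$ and put $F:=L\oplus\mathbb Rq$. Let $M=Y_C\cup\{q\}$ be the component of $q$ in $A\cup\{q\}$ modulo $L$. Then $\operatorname{bd}Y_C\subset L$, and (a) holds.

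For a circuit $D$ modulo $F$, the space $F\cap[D]$ has dimension at most one. Call its nonzero vectors *atoms*. For any subfamily $D'$, the space $F\cap[D']$ is spanned by atoms of circuits in $D'$.

Let $Z\subset Y_C$ be an $N$-active piece, with finite set $E$. Then $Z\cup E$ has infinitely many non-proportional atoms. If $D$ is a circuit modulo $F$, then $D$ or $D\cup\{q\}$ is a circuit modulo $L$. So $D$ lies in $Y_C$ or is disjoint from it. Only finitely many circuits of $Z\cup E$ are of the second kind, so we may assume that $E\subset Y_C\setminus Z$.

We next make $Z\cup E\cup\{q\}$ connected modulo $L$. Modulo $L$, the intersection of $[Z]$ and $[M\setminus Z]$ is finite-dimensional. Enlarge $E$ within $Y_C\setminus Z$ so that $[E\cup\{q\}]$ contains it. A component of $Z\cup E\cup\{q\}$ that missed $E\cup\{q\}$ would now split off from $M$, which is impossible. It remains to add to $E$ finitely many circuits of $M$ joining its members to $q$.

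Let $\mathcal W$ be the set of atoms of $Z\cup E$ in $q+L$. We claim that every atom $w_0=\sum_{d\in D}\delta_dd$ in $L$ is proportional to a difference of two elements of $\mathcal W$. Take a circuit $G$ modulo $L$ in $Z\cup E\cup\{q\}$ that contains $q$ and meets $D$. Choose a minimal $G'\subset G\setminus(D\cup\{q\})$ with $q\in L+[D\cup G']$, and a linear combination $w\in q+L$ of $D\cup G'$.

For each $d\in D$ there is $s_d$ such that $d$ has coefficient zero in $w+s_dw_0$. The family $(D\setminus\{d\})\cup G'$ is independent modulo $L$, so $w+s_dw_0\in\mathcal W$. The numbers $s_d$ are not all equal, since $q\notin L+[G']$. This proves the claim.

Consequently $\mathcal W$ is infinite. Writing its elements as $w=q+\sum_cw_cc$, some coordinate $w_c$ takes infinitely many values. If $D$ is the circuit giving $w$, then

$$P\cap(N_c+[D])=\mathbb R(q+w_ce).$$

So $Z$ is $N_c$-active. ∎

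**Theorem 3.6.** *Let $A$ be reduced over $P$, with $r_A(0,\emptyset)<\infty$.*

(a) *If $A$ is simple, it has a tame piece $Z$ with $[A\setminus Z]\neq V$.*

(b) *If $\tau$ is an ultrafilter in the algebra of pieces and $P\subset[Z]$ for all $Z\in\tau$, then $\tau$ contains a tame piece.*

*Proof.* In each case we assume the contrary and construct an infinite sequence of moves.

(a) Now $[A\setminus Z]=V$ for every tame piece $Z$, in particular for every finite $Z$. Hence $A$ is infinite. A tame piece spans the finite-dimensional space $\operatorname{bd}Z$, so it is finite by simplicity. By Proposition 3.4, every infinite piece is $0$-active.

Suppose that we have reached $(N,S)$, and that there is an infinite piece $Y$ all of whose infinite subpieces are $N$-active. Initially $Y=A$. For finite $K\subset Y$ we have $[Y]=[Y\setminus K]+\operatorname{bd}Y$, so the codimension of $[Y\setminus K]$ in $[Y]$ is bounded. After removing a finite set that maximizes it, we may assume

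$$[Y\setminus K]=[Y]\quad\text{for all finite }K. \tag{5}$$

Let $E$ witness that $Y$ is $N$-active. Choose a point $p=P\cap(N+[C])$, with $C\subset Y\cup E$ minimal, that is neither in $S$ nor among the finitely many spaces $P\cap(N+[Y\cup E'])$, $E'\subset E$. Then $P\subset N+[Y\cup C]$. By (5) and Lemma 3.5(a), $Y\cap Y_C$ is infinite.

There are $c\in C$ and an infinite piece $Y'\subset Y\cap Y_C$ all of whose infinite subpieces are $N_c$-active. Otherwise, shrinking $Y\cap Y_C$ once for each $c$ would give an infinite piece that is $N_c$-active for no $c$, contrary to Lemma 3.5(b). We move to $(N_c,S\cup\{p\})$ and continue with $Y'$.

(b) By Proposition 3.4, all members of $\tau$ are $0$-active. Suppose that at $(N,S)$ they are all $N$-active. Choose $p\notin S$ and $C$ as in Lemma 3.5. Part (a) of that lemma gives $Y_C\in\tau$. Since $\tau$ is closed under finite intersections, part (b) gives one $c$ for which all members of $\tau$ are $N_c$-active. We move to $(N_c,S\cup\{p\})$ and continue. ∎

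## 4. Countable systems

Assign to each $a\in A$ a closed interval $\Delta_a\subset\mathbb R$ containing $0$. For $Y\subset A$ and $c\in V=[A]$ put

$$G_Y:=\{x\in V^\#:x(a)\in\Delta_a\text{ for all }a\in Y\},\qquad \Delta(Y,c):=\bigcap_{J\subset Y\text{ finite}}\{x(c):x\in G_J\}.$$

The set $\Delta(Y,c)$ is a closed interval containing $0$. We say that $A$ has *property (E)* if, for all choices of the intervals,

$$\theta\,\Delta(A,c)\subset\{x(c):x\in G_A\}\qquad(c\in V,\ 0\le\theta<1).$$

We first record two facts about ranks. For $H\subset A$ let $\bar H:=\{t_Y\in\bar A:t_Y\in[H\cap Y]\}$. By Lemma 3.3(a),

$$(N+[H])\cap\bar V=N+[\bar H]\quad\text{for every subspace }N\subset\bar V. \tag{6}$$

For subspaces meeting $P$ trivially, write $N\preceq N'$ if $N\subset N'$ and

$$r_A(N'+[H],S)\le r_A(N+[H],S)$$

for all finite $H\subset A$ and all $S$ for which the left side is defined. This is a partial order.

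**Lemma 4.1.**

(a) *For $N\subset\bar V$ and finite $H\subset A$, we have $r_A(N+[H],S)=r_{\bar A}(N+[\bar H],S)$ whenever either side is defined.*

(b) *The union of a non-empty $\preceq$-chain is an upper bound of that chain.*

*Proof.* (a) It suffices to imitate moves in both directions. By (6), a move in $A$ that enlarges $H$ to $H_1$ and uses a member of the block $Y$ gives a move in $\bar A$ to $\bar H_1$ that uses $t_Y$.

Conversely, consider a move in $\bar A$ to a finite $G\supset\bar H$ that uses $t_Y$. Necessarily $t_Y\notin G$. For each member of $G$, add to $H$ a finite part of its block whose span contains it. Take also a minimal $C\subset Y$ with $t_Y\in[(H\cap Y)\cup C]$, and add all of $C$ except one member $c$. The resulting $H_1$ has $\bar H_1=G$, and $c$ gives the same new point.

(b) Let $N=\bigcup_\alpha N_\alpha$ and $\rho(H,S):=\min_\alpha r_A(N_\alpha+[H],S)$. The minimum is attained for all large $\alpha$. A move from $(N+[H],S)$ is also a move from $(N_\alpha+[H],S)$ for all large $\alpha$. So it strictly decreases $\rho$, unless $\rho(H,S)=\infty$. By transfinite induction, $r_A(N+[H],S)\le\rho(H,S)$. ∎

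**Proposition 4.2.** *Let $A$ be countable and pencil-free, $\xi\in Q(A)$, and $A_0:=\{\xi<\infty\}$. Let $Q_0$ be the cone of linear forms on $[A_0]$ that are nonnegative on $A_0$. If $b$ spans an extreme ray of $Q_0$ and $u\in A\setminus A_0$, then some $\eta\in Q(A)$ satisfies $\eta=b$ on $A_0$ and $\eta(u)<\infty$.*

*Proof.* Rescale $b$ so that $b(y)=1$ for some $y\in A_0$. By Lemma 2.3, $P:=[y,u]$ is a plane. Let finite families $J_n\supset\{y,u\}$ increase to $A$.

*Step 1: a maximal quotient.* Call a subspace $N$ *compatible* if, for each finite $J\subset A$, some linear form vanishes on $N$, equals $b$ on $J\cap A_0$, and is nonnegative on $J$. For given $J$ this depends only on $N\cap[J]$. Hence unions of chains of compatible subspaces are compatible. By Lemma 2.3, $0$ is compatible.

If a compatible $N$ meets $P$ nontrivially, then $u-\beta y\in N$ for some $\beta\in\mathbb R$. A cluster point of the forms associated with the $J_n$ then proves the proposition. So assume that this never happens.

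By Lemma 4.1(b) and Zorn's lemma, there is a $\preceq$-maximal compatible $N\succeq0$. We pass to $V/N$, identifying forms on it with their pullbacks to $V$. We now have $r_A(0,\emptyset)<\infty$, and

$$0\text{ is the only compatible subspace }N'\text{ with }0\preceq N'. \tag{7}$$

*Step 2: approximation by extreme rays.* The forms on $[J_n]$ that are nonnegative on $J_n$ make up a pointed polyhedral cone. We claim that, along a subsequence, these cones have extreme generators $g_n$ with $g_n(y)=1$ and $g_n\to b$ on $A_0$.

By compatibility, the $n$th cone contains a form equal to $b$ on $J_n\cap A_0$. Write it as a sum of extreme generators, discard those vanishing at $y$, and normalize the others. This gives a probability measure $\mu_n$ on extreme generators with $g(y)=1$, such that $\int g(a)\,d\mu_n\le b(a)$ for $a\in J_n\cap A_0$.

Regard $\mu_n$ as a measure on the compact metric space $[0,\infty]^{A_0}$, setting undefined coordinates to $0$. Let $\mu$ be the weak limit of a subsequence. Then $\int g(a)\,d\mu\le b(a)$ for all $a\in A_0$, and every point of the support of $\mu$ is a limit of points of the supports of the $\mu_n$. So $\mu$-almost every $g$ belongs to $Q_0$ and has $g(y)=1$.

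For a Borel set $\Omega$, both $\int_\Omega g\,d\mu$ and $b-\int_\Omega g\,d\mu$ lie in $Q_0$. Extremality gives $\int_\Omega g\,d\mu=\mu(\Omega)b$. Hence $\mu$ is the Dirac measure at $b$, which proves the claim.

Since $g_n$ is extreme, its kernel is spanned by $D_n:=\{a\in J_n:g_n(a)=0\}$. Form the torso $\bar A$ over $P$. By (6), each $v\in\bar V$ satisfies

$$v-g_n(v)y\in[\bar D_n]\quad\text{for all large }n. \tag{8}$$

*Step 3: a tame piece.* By Lemmas 3.3(b) and 4.1(a) and Theorem 3.6(a), the torso has a tame piece $Z$ with $W:=[\bar A\setminus Z]\neq\bar V$. Put $Z_n:=\bar D_n\cap Z$. By tameness and a diagonal argument, we may assume that $[Z_n]\cap F$ is eventually constant for every finite-dimensional $F$. Its final value is $N'\cap F$, where $N'$ is the space of vectors lying in $[Z_n]$ for all large $n$.

For finite $J$, the forms $g_n$ eventually vanish on $N'\cap[J]$ and are nonnegative on $J$, and they tend to $b$ on $J\cap A_0$. So $N'$ is compatible. In particular, $N'\cap P=0$.

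The space $F_0:=[Z]\cap(W+\mathbb Ry)$ is finite-dimensional. By (8), each $z\in[Z]$ lies in $[Z_n]+F_0$ for large $n$. Using stabilization on $F_0+\mathbb Rz$, we get

$$[Z]=N'+F_0. \tag{9}$$

For $z\in Z$, the space $N'+\mathbb Rz$ is therefore determined by its intersection with $F_0$. For large $n$ this intersection is $[Z_n\cup\{z\}]\cap F_0$. By tameness, the members of $Z$ span only finitely many points modulo $N'$.

*Step 4: $0\preceq N'$.* By Lemma 4.1(a) we may compare ranks in $\bar A$. Let $G\subset\bar A$ be finite. Let $A'$ consist of $\bar A\setminus Z$, of $G$, and of finitely many members of $Z$ representing all its points modulo $N'$. Put $U:=[A']+P$. Since $U\cap[Z]$ is finite-dimensional, $U\cap N'=U\cap[Z_n]$ for some $n$. Then

$$r_{\bar A}(N'+[G],S)=r_{A'}(N'+[G],S)=r_{A'}([Z_n]+[G],S)\le r_{\bar A}([G],S),$$

where $r_{A'}$ refers to moves that use only members of $A'$. The first equality follows from the choice of representatives. The second holds because such moves depend on the initial subspace only through its intersection with $U$. The inequality holds because the finite family $Z_n$ can be included in the first move.

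*Step 5: conclusion.* By (7), $N'=0$. So (9) gives $[Z]=F_0$. Hence $\bar V=W\oplus\mathbb Ry$, and $[Z_n]=0$ for large $n$. By (8), $u-g_n(u)y\in W$ for large $n$, so $g_n(u)$ is eventually constant. Extend the $g_n$ to $V$ and let $\eta$ be a cluster point. ∎

**Theorem 4.3.** *Every countable pencil-free family has property (E).*

*Proof.* Let $\beta\in\Delta(A,c)$ and $0\le\theta<1$. We may assume that $\beta>0$ and, by Lemma 3.2, that $c\in A$. Let finite families $J_n$ increase to $A$. Choose $x_n\in G_{J_n}$ with $x_n(c)=\beta$, and a cluster point $\xi$. After changing the signs of some members and of their intervals, $\xi\in Q(A)$. Every linear form $x$ with $0\le x\le\xi$ on $A$ belongs to $G_A$.

We claim that for every $\xi\in Q(A)$ with $\theta\beta<\xi(c)<\infty$ and every $u\in A$, there is $\eta\in Q(A)$ with

$$\eta\le\xi,\qquad \eta(u)<\infty,\qquad \eta(c)>\theta\beta. \tag{10}$$

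Assume $\xi(u)=\infty$, and define $A_0$ and $Q_0$ as in Proposition 4.2. Choose $\omega_a>0$ with $\sum_{a\in A_0}\omega_a\xi(a)\le1$. The set

$$\mathcal C:=\Big\{g\in Q_0:\sum_{a\in A_0}\omega_ag(a)\le1\Big\}$$

is compact, convex and metrizable, and its nonzero extreme points span extreme rays of $Q_0$. By Choquet's theorem [15, Section 3], $\xi|_{A_0}$ is the barycenter of a probability measure $\mu$ carried by the extreme points of $\mathcal C$.

For $R\in\mathbb N$, let $\mathcal C_R$ be the set of $g\in\mathcal C$ that have an extension $\eta\in Q(A)$ with $\eta(u)\le R$. It is compact and convex and contains $0$. By Proposition 4.2, $\mu(\mathcal C_R)\to1$. The forms $\int_{\mathcal C_R}g\,d\mu$ lie in $\mathcal C_R$ and increase to $\xi$ on $A_0$. For large $R$, a corresponding extension satisfies (10).

Apply (10) successively to all members of $A$. The resulting decreasing sequence has an everywhere finite limit in $Q(A)$. By Lemma 2.3 this is a linear form $x\in G_A$, and $x(c)\ge\theta\beta$. Scaling $x$ down finishes the proof. ∎

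## 5. Reduction to countable systems

The last proof loses a little at each member of $A$, so it cannot be repeated uncountably often. We show that in a reduced family the uncountable part is confined to tame pieces, where nothing is lost.

**Lemma 5.1.** *Let $Z$ be tame and let $F\subset[Z]$ be finite-dimensional. If $x_0\in F^\#$ extends to an element of $G_J$ for every finite $J\subset Z$, then it extends to an element of $G_Z$.*

*Proof.* Let $J\subset Z$ be finite with $F\subset[J]$, and let $x\in G_J$ extend $x_0$. Consider the pointed polyhedral cone of forms on $[J]$ whose value at each $a\in J$ is zero or has the sign of $x(a)$. On $[J]$, write $x$ as a sum of extreme generators $g$ of this cone. Multiplying the summands by numbers in $[0,1]$ preserves the constraints in $J$.

Each $\ker g$ is spanned by members of $J$. By tameness in $F$, the nonzero restrictions $g|_F$ are positive multiples of finitely many forms $d_1,\dots,d_m$, independent of $J$. By tameness in $F+\mathbb Ra$, the normalization $g|_F=d_k$ gives $|g(a)|\le M_a$ for $a\in J$, with $M_a$ independent of $J$.

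Discard the summands that vanish on $F$. Grouping the others gives a point $s$ of the polyhedron $\{s\in\mathbb R^m_+:\sum s_kd_k=x_0\}$. This polyhedron is the sum of a polytope and a cone contained in $\mathbb R^m_+$. So it contains a point $s'\le s$ with $\sum s'_k\le M$, where $M$ is independent of $J$. Scaling the groups accordingly gives an extension of $x_0$ in $G_J$ that is bounded by $MM_a$ at each $a\in J$. Tychonoff's theorem gives the conclusion. ∎

**Proposition 5.2.** *A pencil-free family that is reduced over some plane is a countable union of tame pieces, and it has property (E).*

*Proof.* Let $A$ be reduced over $P$. Add three pairwise non-proportional vectors of $P$. The family stays pencil-free and reduced over $P$, and it suffices to treat this larger family.

It is now reduced over every plane $P'\subset V$. Indeed, suppose that $\dim([Y]\cap([A\setminus Y]+P'))\le1$. One of $Y$ and $A\setminus Y$ contains two of the added vectors, so its span contains $P$. Since $\dim\operatorname{bd}Y\le1$, reducedness over $P$ shows that this side spans $V$. It cannot be $Y$, because $P'\not\subset[Y]$.

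Let $F\subset V$ be finite-dimensional. Every ultrafilter $\tau$ of pieces contains a piece $Z$ that is tame or has $\dim([Z]\cap F)\le1$. Otherwise the smallest of the spaces $[Z]\cap F$, $Z\in\tau$, would contain a plane, contrary to Theorem 3.6(b). Hence finitely many such pieces cover $A$.

Choose inductively spaces $P=F_1\subset F_2\subset\cdots$, each spanned by finitely many members of $A$, and finite covers $\mathcal Z_n$ as above for $F_n$, such that $\operatorname{bd}Z\subset F_{n+1}$ for $Z\in\mathcal Z_n$. Put $V_0:=\bigcup_nF_n$. By Lemma 3.2, each $A\cap F_n$ is a tame piece.

Let $a\in A\setminus V_0$, and let $Y$ be its component modulo $V_0$. Then $[Y]\cap([A\setminus Y]+P)\subset V_0$. Since $a\notin V_0$, reducedness forces this intersection to have dimension at least two. So $\dim([Y]\cap F_n)\ge2$ for some $n$. Take $Z\in\mathcal Z_n$ containing $a$. The space $V_0$ contains $\operatorname{bd}Z$ and is spanned by members of $A$, so $[Z]$ and $[A\setminus Z]$ are independent modulo $V_0$. Hence $Y\subset Z$, and $Z$ must be tame. This proves the first claim.

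For (E), add $c$ to $A$ with the interval $\mathbb R$, and partition $A$ into tame pieces $Z_1,Z_2,\dots$. The restrictions to $\operatorname{bd}Z_j$ of the sets $G_J$, for finite $J\subset Z_j$, are closed subsets of a finite-dimensional space. So countably many of them have the same intersection as all of them. Let $A'$ be the countable family consisting of $c$ and of these $J$, for all $j$.

Given $\beta\in\Delta(A,c)$ and $0\le\theta<1$, Theorem 4.3 gives $x\in G_{A'}$ with $x(c)=\theta\beta$. By Lemma 5.1, the restriction of $x$ to $\operatorname{bd}Z_j$ extends to some $x_j\in G_{Z_j}$. If $\sum v_j=0$ with $v_j\in[Z_j]$, then $v_j\in\operatorname{bd}Z_j$, so $\sum x_j(v_j)=0$. Thus the $x_j|_{[Z_j]}$ define one form in $G_A$. We may take $\{c\}$ as one of the pieces; then $c$ lies in its boundary, and the new form has value $\theta\beta$ at $c$. ∎

**Theorem 5.3.** *Every pencil-free family has property (E).*

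*Proof.* Fix $c\ne0$, $\beta\in\Delta(A,c)$ and $0\le\theta<1$. Consider triples $(U,x,\mathcal P)$, where $U\ni c$ is a subspace, $x\in U^\#$ has $x(c)=\theta\beta$, and $\mathcal P$ is a partition of $A$ such that:

- the spaces $[Y]$, $Y\in\mathcal P$, are independent modulo $U$;
- for each $Y\in\mathcal P$ there are a vector $t$, possibly zero, and $\rho>1$ with $[Y]\cap U=\mathbb Rt$ and $\rho x(t)\in\Delta(Y,t)$.

One such triple has $U=\mathbb Rc$ and $\mathcal P=\{A\}$. Order the triples by extension of $(U,x)$ and refinement of $\mathcal P$.

A chain has an upper bound, given by the union and the common refinement. Indeed, a failure of independence, or of the bound $\dim([Y]\cap U)\le1$, involves finitely many members and so occurs at some stage. A nonzero $t\in[Y]\cap U$ also spans $[Y_\alpha]\cap U_\alpha$ at some stage, with $Y_\alpha\supset Y$, and $\Delta(Y_\alpha,t)\subset\Delta(Y,t)$.

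Take a maximal triple, and suppose that some $Y\in\mathcal P$ contains $a\notin U$. If $t=0$, we can extend $x$ to $U+\mathbb Ra$ by $x(a)=0$, a contradiction. So $t\neq0$. Form the blocks $B$ and the torso $\bar Y$ of $Y$ over the plane $[t,a]$, and give $t_B$ the interval $\Delta(B,t_B)$.

We have $\rho x(t)\in\Delta(\bar Y,t)$. To see this, fix finitely many blocks $B$. For all finite $J_B\subset B$, the system

$$z(t)=\rho x(t),\qquad z(t_B)\in\Delta(J_B,t_B)$$

is solvable. Its matrix is fixed, so it remains solvable when the intervals decrease to $\Delta(B,t_B)$.

Fix $\rho'\in(1,\rho)$. By Lemma 3.3(b) and Proposition 5.2, some form $z$ on $[\bar Y]$ has $z(t)=\rho'x(t)$ and $z(t_B)\in\Delta(B,t_B)$ for all $B$. Since $U\cap[\bar Y]=\mathbb Rt$, we can extend $x$ by $z/\rho'$ to $U+[\bar Y]$. Replace $Y$ in $\mathcal P$ by its blocks. By Lemma 3.3(a) this is a strictly larger triple, a contradiction.

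So every $Y\in\mathcal P$ lies in $U$, hence in its space $\mathbb Rt$. The second condition now gives $x\in G_A$. ∎

## 6. Subdifferential of the Lebesgue sum and duality

We return to (1). For $x\in f^{-1}(\mathbb R)$, $K\in\mathcal F(I)$ and $\eta>0$, let $\Sigma_{K,\eta}(x)$ be the union of the sets (3) over all $J\in\mathcal F(I\setminus K)$ and all $\varepsilon_i\ge0$ with

$$\sum_{i\in K\cup J}\varepsilon_i+\sum_{i\notin K\cup J}f_i^+(x)<\eta .$$

This set is non-empty, because $\partial_\varepsilon$ of a proper lsc convex function is non-empty on its domain for $\varepsilon>0$. For a non-empty $C\subset X^*$ define

$$\operatorname{rad}C:=\{x^*:(1-\theta)s+\theta x^*\in C\ \text{ for all }s\in C,\ 0\le\theta<1\}.$$

This operation uses no topology on $X^*$, and $\operatorname{rad}C\subset\operatorname{cl}C$. For a convex cone containing $0$ we have $\operatorname{rad}C=C$.

**Theorem 6.1.** *Let $I$ and $T$ be arbitrary non-empty sets, $X=\mathbb R^T$, and $a_i\in X^*\setminus\{0\}$ for $i\in I$. The following are equivalent.*

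(i) *The family $(a_i)_{i\in I}$ is pencil-free.*

(ii) *For all $\varphi_i\in\Gamma_0(\mathbb R)$, the Lebesgue sum $f$ in (1) satisfies, for all $x\in f^{-1}(\mathbb R)$ and $\varepsilon\ge0$,*

$$\partial_\varepsilon f(x)=\bigcap_{\eta>\varepsilon}\ \liminf_{K\in\mathcal F(I)}\ \operatorname{rad}\Sigma_{K,\eta}(x). \tag{11}$$

(iii) *Add a new index $0$ with any $a_0\in X^*$, and put $I':=I\cup\{0\}$. For all nonnegative $\varphi_i\in\Gamma_0(\mathbb R)$, $i\in I'$, for which the left side is finite,*

$$\inf_{x\in X}\sum_{i\in I'}\varphi_i(\langle a_i,x\rangle)=\sup\Big\{-\sum_{i\in J}\varphi_i^*(y_i):J\in\mathcal F(I'),\ \sum_{i\in J}y_ia_i=0\Big\}.$$

(iv) *For every $B\subset\{\pm a_i:i\in I\}$, every consistent system $\langle b,x\rangle\ge\beta_b$, $b\in B$, and every $c\in X^*$, the infimum of $\langle c,x\rangle$ over its solutions equals*

$$\sup\Big\{\sum_b y_b\beta_b:\ y\ge0\text{ finitely supported},\ \sum_b y_bb=c\Big\}.$$

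(v) *Every subset of $\{\pm a_i:i\in I\}$ generates a closed convex cone.*

*Proof.* (i)⇒(iv). Translate a solution to the origin, so that the constraints become intervals containing $0$. If $c$ is outside the span of the $a_i$, both values are $-\infty$. Otherwise, by Theorem 5.3, the primal value is the supremum of the values of the finite subprograms. Apply finite linear programming duality to each of them.

(iv)⇒(v). Take $\beta=0$. If $c$ lies in the closure of the cone generated by $B$, the primal value is $0$. So the dual is feasible, and $c$ lies in the cone.

(v)⇒(i). Let $H$ and a plane $P\subset X^*/[H]$ give a pencil. Choose members $a_{i_k}$ whose directions in $P$ converge strictly monotonically within a short arc. They generate a non-closed cone in $P$. Its preimage in $X^*$ is the cone generated by $\pm H$ and the $a_{i_k}$. This preimage meets a two-dimensional lift of $P$ in a non-closed set, contrary to (v).

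(i)⇒(iii). By Lemma 3.2 we may absorb the index $0$ into $I$. Translate so that $f(0)<\infty$. By Lemma 2.1, the right side in (iii) is $v:=\sup_J\inf f_J$, and $v\le\inf f$.

Extend each $\varphi_i$ to $\pm\infty$ by its limits; it remains lsc. By compactness, the closure of $\{(\langle a_i,x\rangle)_i:x\in X\}$ in $[-\infty,\infty]^I$ contains a point $\xi$ with $\sum_i\varphi_i(\xi_i)\le v$. After sign changes, $\xi\ge0$. On $[0,\xi_i]$, the function $\varphi_i$ is continuous and bounded by $\varphi_i(0)+\varphi_i(\xi_i)$, and these bounds are summable. Put $\Delta_i:=[0,\xi_i]\cap\mathbb R$. It therefore suffices to find, for each finite $K$, points $x\in G_I$ with $\langle a_i,x\rangle$ arbitrarily close to $\xi_i$ for $i\in K$.

Let $I_0:=\{i:\xi_i<\infty\}$. By Lemma 2.3, $(\xi_i)_{i\in K\cap I_0}$ lies in the image of $G_J$ for every finite $J$. By Theorem 5.3 and separation in $\mathbb R^{K\cap I_0}$, it lies in the closure of the image of $G_I$.

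For $k\in K\setminus I_0$, apply Lemma 2.3 and Theorem 5.3 to $c=a_k$, with the interval $\{0\}$ on $I_0$ and $\mathbb R_+$ elsewhere. We get $d_k\in X$ that satisfies these constraints and has $\langle a_k,d_k\rangle>0$. Adding large multiples of the $d_k$ gives the required points.

(iii)⇒(ii). Fix $K$. Following [7], put $g_K:=f_K+\sum_{i\notin K}f_i^+$. We first prove

$$\partial_\eta g_K(x)=\operatorname{rad}\Sigma_{K,\eta}(x)\qquad(\eta>0). \tag{12}$$

Translate $x$ to $0$. Write $g:=g_K=\sum_i\psi_i(\langle a_i,\cdot\rangle)$, where $\psi_i=\varphi_i$ for $i\in K$ and $\psi_i=\varphi_i^+$ otherwise. Define

$$\Phi(z):=\inf\Big\{\sum_{i\in J}\psi_i^*(y_i):K\subset J\in\mathcal F(I),\ \sum_{i\in J}y_ia_i=z\Big\}.$$

The $\varepsilon$-subgradients of $\psi_i(\langle a_i,\cdot\rangle)$ at $0$ are the vectors $y_ia_i$ with $\psi_i^*(y_i)+\psi_i(0)\le\varepsilon$. Hence

$$\Sigma_{K,\eta}(0)=\{\Phi+g(0)<\eta\},\qquad \partial_\eta g(0)=\{g^*+g(0)\le\eta\}. \tag{13}$$

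Let $\Phi(s)<\infty$, say $s=\sum_{i\in J_0}y_ia_i$ with $J_0\supset K$ and all $\psi_i^*(y_i)$ finite. For $i\in J_0$ replace $\psi_i(t)$ by $\psi_i(t)-y_it+\psi_i^*(y_i)$. Up to a constant, this writes $g-s$ as a sum $h$ of nonnegative ridge functions. By (iii) and Lemma 2.1, $\inf h=\sup_J\inf h_J$, which means that

$$\Phi(s)=g^*(s)\quad\text{whenever }\Phi(s)<\infty. \tag{14}$$

Now let also $g^*(x^*)<\infty$, $c:=x^*-s\neq0$ and $0\le\theta<1$. We show that $\Phi(s+\theta c)<\infty$. We have $h\ge\langle c,\cdot\rangle-\alpha$ for some $\alpha\in\mathbb R$. Choose $M>0$ with $M-\alpha-1-h(0)\ge\theta M$. Then

$$h+(M-\langle c,\cdot\rangle)^+\ge M-\alpha .$$

By (iii) with $a_0=c$, some finite $J\supset J_0$ satisfies $h_J\ge M-\alpha-1$ on the hyperplane $\langle c,\cdot\rangle=M$. If $\langle c,w\rangle\ge M$, convexity on the segment $[0,w]$ gives

$$h_J(w)\ge\frac{\langle c,w\rangle}{M}\big(M-\alpha-1-h(0)\big)\ge\theta\langle c,w\rangle .$$

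Since $h_J\ge0$, it follows that $h_J-\theta c\ge-M$ on $X$. By Lemma 2.1, $\Phi(s+\theta c)<\infty$.

Together with (13), (14) and the convexity of $g^*$, this gives the inclusion "$\subset$" in (12). The reverse inclusion holds because $\partial_\eta g(0)$ is closed and contains $\Sigma_{K,\eta}(0)$.

Finally, the net $(g_K)$ decreases pointwise to $f$, and $g_K(x)-f(x)=\sum_{i\notin K}f_i^-(x)\to0$. Thus, for $\eta>\varepsilon$,

$$\partial_\varepsilon f(x)\subset\liminf_K\partial_\eta g_K(x)\subset\partial_\eta f(x).$$

Intersecting over $\eta>\varepsilon$ and using (12) gives (11).

(ii)⇒(v). Given $B$, choose each $\varphi_i$ as the indicator function of $\mathbb R_-$, $\mathbb R_+$, $\{0\}$ or $\mathbb R$, so that $f$ is the indicator function of $\{x:\langle b,x\rangle\le0,\ b\in B\}$. Then every $\Sigma_{K,\eta}(0)$ is the convex cone generated by $B$. By (11) this cone equals $\partial f(0)$, which is closed. ∎

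For nonnegative summands, the optimality condition does not even need $\operatorname{rad}$.

**Corollary 6.2.** *Let $(a_i)$ be pencil-free, let the $\varphi_i\in\Gamma_0(\mathbb R)$ be nonnegative, and let $f(x)<\infty$ and $\varepsilon\ge0$. Then $f(x)\le\inf f+\varepsilon$ if and only if, for each $\eta>\varepsilon$, there are $J\in\mathcal F(I)$ and $\varepsilon_i\ge0$ with*

$$0\in\sum_{i\in J}\partial_{\varepsilon_i}f_i(x),\qquad \sum_{i\in J}\varepsilon_i+\sum_{i\notin J}f_i(x)<\eta .$$

*Proof.* For $K=\emptyset$ we have $g_K=f$ and $\Phi(0)<\infty$. Apply (13) and (14). ∎

**Remark 6.3.** The operation $\operatorname{rad}$ cannot be omitted from (11). For $f(x)=\sum_{i\ge1}2^{-i}|x|$ on $\mathbb R$, we have $1\in\partial f(0)$, while all the sets (3) lie in $(-1,1)$. Adding the term $-x$ to this sum shows that nonnegativity cannot be dropped from (iii).

When $X=\mathbb R^n$, Lemma 3.2 shows that (i) holds exactly when the $a_i$ have finitely many directions. In infinite dimensions the class is much larger. It contains all row-finite totally unimodular matrices, of any size, since these have no four-point line minor [14, Chapter 6]. The next example shows that no bound on the finite line minors is needed, even within one fixed plane.

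**Example 6.4.** Let $X=(\mathbb R^2)^{\mathbb N}$, with coordinate forms $z_1^n,z_2^n$. Put

$$P_n:=[z_1^n,z_2^n],\qquad W_n:=[z_1^{n+1}-z_1^n,\ z_2^{n+1}-z_2^n].$$

Let $A$ consist of all the coordinate forms and of an arbitrary finite spanning set $A_n\subset W_n\setminus\{0\}$ for each $n$. This describes infinite-horizon problems in the plane with separable costs on the states and finitely many arbitrary ridge costs on each increment. Modulo $A_1,\dots,A_{n-1}$ and $P_{n+1}$, the plane $W_n$ is identified with $P_1$. So $P_1$ can carry arbitrarily long finite lines.

Nevertheless $A$ is pencil-free. Suppose that $H$ gives a pencil, two of whose members lie in $P_1+\dots+P_m$. For $n\ge m$, the members with index at least $n$ span $P_n\oplus\bigoplus_{k\ge n}W_k$, which meets $P_1+\dots+P_n$ in $P_n$. So all but finitely many members of the pencil lie in $P_n+[H_n]$, where $H_n$ is the part of $H$ with index at least $n$.

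If $H$ contains some $z_j^n$ with $n\ge m$, these members are all proportional modulo $[H]$. Otherwise $[H_m]\subset\bigoplus_{k\ge m}W_k$, and each of them is congruent to its $P_m$-component, which is $z_1^m$, $z_2^m$ or $0$. Both cases are impossible. Hence all the statements of Theorem 6.1 hold for $A$.
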